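# A Sharp Limit for Voltage Control by Cost Evaluation: The Optimal Bound Is 2√3 − 3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coordinated voltage controller must decide which discrete devices to switch, and a common way to decide is to compare the costs of candidate actions. For a linearized power system with a convex voltage penalty, Liu et al. measure an action by its saving relative to an upper bound on the cost. They show that local search obtains 1/3 of the best saving under an additional assumption, and that 1/2 is attainable for shunt banks under heavy loading. In this paper, we determine how far the first bound can be raised by algorithms that learn about the system only by evaluating the costs of switching actions. The answer is $2\sqrt3-3\approx0.464$. We construct networks on which exceeding this value by any constant requires exponentially many evaluations. They use a piecewise-linear dead-band penalty and bus-dependent reference voltages, with either tap changers and a positive definite Jacobian, or capacitor banks and an invertible but unstable Jacobian. A randomized local search approaches the same value with polynomially many evaluations, for every convex penalty and invertible Jacobian. We also show that 1/2 is attainable at any loading when the voltage sensitivities are known.

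## 1. INTRODUCTION

Bus voltages are kept within limits by switching capacitor banks, reactor banks and transformer taps. Each device affects many buses, so the decisions are coupled, and the number of combinations grows exponentially with the number of devices.

Liu, Clark, Lee, Bushnell, Kirschen and Poovendran [7] replaced enumeration of these combinations by submodular optimization. They represent each device by two elements, one for each state. The cost $f$ then extends to a supermodular function $\hat f$, even when a device raises some voltages and lowers others. Given an upper bound $M$ on $\hat f$, their local search obtains about 1/3 of the largest saving $M-f$. This requires that each local optimum cost less than the opposite configuration. For banks under heavy loading, the inverse Jacobian is nonnegative, and they obtain 1/2.

Both algorithms, like enumeration, use the power system only to find the cost of a proposed action. We call these *cost-evaluation algorithms*. They can run on top of any routine that prices an action. It is natural to ask whether the gap between 1/3 and 1/2 reflects a weakness of local search or a real difficulty caused by sensitivities of mixed sign.

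This paper shows that it reflects both, and locates the boundary. Throughout, let

$$\rho=2\sqrt3-3 .$$

Our contributions, all for the linearized model and the saving $M-f$, are as follows:

- We prove that a cost-evaluation algorithm needs exponentially many evaluations to guarantee $\rho+\epsilon$. The hard instances have unit switching costs, a piecewise-linear dead-band penalty and bus-dependent references. We build them from tap changers with a positive definite Jacobian, and also from capacitor banks with an invertible but unstable Jacobian.
- We give a randomized cost-evaluation algorithm that guarantees $\rho-\epsilon$ in expectation with polynomially many evaluations. It applies to every convex penalty and invertible Jacobian, with no assumption on loading or on local optima.
- We show that 1/2 is attainable in the same generality if $\hat f$ can be evaluated on sets that describe no physical action. This is possible when the sensitivities are known.

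Section 2 discusses earlier work, and Section 3 gives the model. Section 4 proves the lower bound and analyzes the algorithms. Section 5 illustrates the hard instance, and Section 6 concludes.

## 2. RELATED WORK

The controller of [12] selects actions by enumerating and evaluating them. The submodular formulation was introduced in [7] and developed in [8]. Recent work on discrete Volt/VAR control includes relaxation and rounding methods, assessed by experiment [11].

For nonnegative submodular maximization without constraints, the optimal ratio in the value oracle model is 1/2 [2, 3]. For the bases of a matroid with two disjoint bases, the ratios 1/6 [6] and 1/4 [13] use queries to sets that are not bases. The 0.394 hardness bound of [9] concerns that larger class of matroids. By Proposition 1 below, it cannot hold for the matroid of [7].

Queries restricted to the feasible region are studied for continuous problems in [10], and queries restricted to bases are studied for monotone objectives in [14]. Our objective is not monotone. The number $2\sqrt3-3$ also appears as an approximation guarantee for continuous submodular maximization under down-closed constraints [1], whereas our feasible family is not down-closed. To our knowledge, no guarantee above 1/3 and no impossibility result below 1/2 was known for the problem considered here.

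Our proofs build on several known ideas. Hiding a random set by flattening the objective near balanced queries is due to [3, 13]. The exchange inequality in Lemma 3 follows [6]. Local search under random perturbation appears in [3, 9], and auxiliary potentials for submodular local search appear in [4]. Inequality (9) below is modeled on Lemma 3.3 of [9], which treats unconstrained problems and perturbation probabilities up to 1/2. The new ingredients are the hard function and its network realizations, and a potential that combines perturbation probabilities on both sides of 1/2 to match that function exactly.

## 3. SYSTEM MODEL AND PRELIMINARIES

This section describes the network model and recalls the facts about set functions that we need. We write $z_+=\max\{z,0\}$.

### 3.1 Power System Model

We use the lossless, decoupled model of [7]. There are $n$ buses, with voltage magnitudes $V_i$, angle differences $\theta_{ik}$ and line susceptances $b_{ik}$. We set $b_{ik}=0$ when there is no line. A change $\Delta q$ in reactive injections changes the voltages by $J^{-1}\Delta q$, where

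$$J_{ii}=\sum_{k\ne i}b_{ik}(2V_i-V_k\cos\theta_{ik}),\qquad J_{ik}=-V_ib_{ik}\cos\theta_{ik}\quad(k\neq i). \tag{1}$$

As in [7], $J$ is assumed invertible. We call it *stable* if all its eigenvalues have positive real part.

There are $m$ devices, each with states 0 and 1. Moving device $j$ from 0 to 1 changes the injections by a vector $q_j$. For a bank, $q_j$ has one nonzero entry. Tap changers are named in [7] but not modeled separately. We need them only between buses at 1 p.u. with equal angles, where a tap step acts, to first order, as equal and opposite injections at the two ends of the transformer. The *sensitivity* of bus $k$ to device $j$ is $w_{kj}=(J^{-1}q_j)_k$.

### 3.2 Background on Submodularity

A set function $F$ is *submodular* if

$$F(A)+F(B)\ge F(A\cup B)+F(A\cap B)$$

for all $A$ and $B$. Equivalently, the marginal value $F(A+e)-F(A)$ of an element $e\notin A$ does not increase as $A$ grows. The function is *supermodular* if $-F$ is submodular.

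Suppose the ground set is divided into pairs. The sets containing exactly one element of each pair are the *bases* of a partition matroid.

## 4. THE OPTIMAL BOUND FOR COST EVALUATION

We first state the problem and the performance measure. We then prove the lower bound and give a matching algorithm. Finally, we consider controllers that know the sensitivities.

### 4.1 Problem Formulation

An *action* is a vector $x\in\{0,1\}^m$ of device states. Let $x^0$ be the present state. After action $x$, the deviation of bus $k$ from its reference is

$$L_k(x)=V_k-V_k^{\rm ref}+\sum_jw_{kj}(x_j-x_j^0).$$

Given switching costs $c_j\ge0$, a weight $\lambda>0$ and a convex penalty $h$, the cost is

$$f(x)=\sum_{j:\,x_j\ne x^0_j}c_j+\lambda\sum_{k=1}^nh(L_k(x)).$$

The extension of [7] is defined on subsets of $\overline\Omega=\{1,\dots,m\}\times\{0,1\}$. Action $x$ corresponds to the basis $B_x=\{(j,x_j):1\le j\le m\}$. For $A\subseteq\overline\Omega$, let $a_j$ and $\bar a_j$ be the indicators of $(j,1)\in A$ and $(j,0)\in A$. An affine function $L(x)=c+\sum_jw_jx_j$ is extended by

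$$\hat L(A)=c+\sum_{j:\,w_j>0}w_ja_j+\sum_{j:\,w_j<0}w_j(1-\bar a_j), \tag{2}$$

and the cost is extended by

$$\hat f(A)=\sum_{j:\,(j,1-x_j^0)\in A}c_j+\lambda\sum_{k=1}^nh(\hat L_k(A)).$$

Then $\hat f(B_x)=f(x)$. Each $\hat L_k$ has nonnegative coefficients in $(a,\bar a)$, so convexity of $h$ makes $\hat f$ supermodular [7, Theorem 1].

Let $f^*=\min_xf(x)$. An algorithm has *optimality bound* $\alpha$ if, on every instance, its output $x$ satisfies

$$\mathbb E[M-f(x)]\ge\alpha\,(M-f^*)\qquad\text{for every }M\ge\max_A\hat f(A). \tag{3}$$

This is the measure in Theorem 2 of [7].

**Definition 1.** *A* cost-evaluation algorithm *is given $m$ and $x^0$, and may adaptively request exact values $f(x)$ for actions $x$. It may use randomness and unlimited computation, but receives no other network data.*

### 4.2 Lower Bound

We use the dead-band penalty

$$h(z)=(|z|-\eta)_+, \tag{4}$$

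where $\eta>0$ is arbitrary. A *hinge* is a function $(\hat L)_+$ or $(-\hat L)_+$ with $L$ affine. By (2), an affine expression in $(a,\bar a)$ has the form $\hat L$ exactly when its coefficients are nonnegative and it involves at most one of $a_j,\bar a_j$ for each $j$.

The first lemma realizes every sum of hinges by a network. The realization must be exact, because even a small error could reveal the network to the algorithm.

**Lemma 1.** *Let $F$ be a sum of $r$ hinges. There is an instance with $m$ devices, $O(m+r)$ buses, positive line susceptances, $x^0=0$ and penalty (4), such that $\lambda\sum_kh(\hat L_k(A))=F(A)$ for all $A$. It can be chosen to be of either type below.*

*(a) All devices are tap changers, all voltages are 1 p.u., and $J$ is symmetric positive definite.*

*(b) All devices are capacitor banks of equal size, all angles are zero, all voltages are 0.95 or 1 p.u., and $J$ is invertible.*

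PROOF. Write $F=\sum_{k=1}^r(\pm\hat\Lambda_k)_+$, where $\Lambda_k(x)=\xi_k+\sum_jW_{kj}x_j$. A common positive factor can be absorbed into $\lambda$, so assume that $|\xi_k|+\sum_j|W_{kj}|\le1$ for all $k$. Then $|\hat\Lambda_k|\le1$. Let $W^+$ and $W^-$ be the entrywise positive and negative parts of $W$, and let $\sigma=\eta/2$.

It suffices to build a network with two properties:

- It has $r$ *monitor* buses, with sensitivities $\sigma W_{kj}$.
- At every other bus, the absolute sensitivities sum to at most $\eta$.

Indeed, choose the reference of monitor $k$ so that $V_k-V_k^{\rm ref}=\pm\eta+\sigma\xi_k$, using the sign of the $k$th hinge. Its extended penalty is then

$$h(\pm\eta+\sigma\hat\Lambda_k)=\sigma(\pm\hat\Lambda_k)_+ .$$

At every other bus, take the present voltage as the reference, so that its extended penalty vanishes. Setting $\lambda=1/\sigma$ gives $F$.

*Type (a).* Take the monitors and $2m+1$ *terminal* buses, named $0$ and $j^\pm$ for $1\le j\le m$. Define

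$$P_{k,j^\pm}=W^\pm_{kj},\qquad P_{k,0}=1-\sum_j|W_{kj}| .$$

Each row of $P$ is nonnegative and sums to one. Join monitor $k$ to terminal $u$ with susceptance $P_{ku}$ whenever this is positive. Join distinct terminals $u,u'$ with susceptance

$$r+1-\sum_kP_{ku}P_{ku'}>0 .$$

All these buses have angle zero. Attach one further bus $0'$, with angle $20^\circ$, to bus $0$ by a line of unit susceptance. All voltages are 1. By (1), $J$ is the Laplacian of a connected weighted graph plus positive diagonal entries at $0$ and $0'$. Hence $J$ is positive definite.

Fix $j$. Define a vector $v$ by $v_{j^\pm}=\pm1$ and $v_k=W_{kj}$ at the monitors, with all other entries zero. Since $v_k=\sum_uP_{ku}v_u$, we have $(Jv)_k=0$ at each monitor. The line between $0$ and $0'$ contributes nothing to $Jv$. At a terminal $u$, the lines to monitors contribute

$$\sum_kP_{ku}(v_u-v_k)=\sum_{u'}\sum_kP_{ku}P_{ku'}(v_u-v_{u'}).$$

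Adding the lines between terminals gives

$$(Jv)_u=(r+1)\sum_{u'}(v_u-v_{u'})=(r+1)(2m+1)v_u .$$

Thus $\sigma Jv$ consists of equal and opposite injections at $j^+$ and $j^-$. Let device $j$ be a tap changer on the line between them, with $q_j=\sigma Jv$. Its sensitivity vector is $\sigma v$, and both properties hold.

*Type (b).* Define a nonnegative invertible matrix of order $2m+r$ by

$$H=\begin{pmatrix}I&0&0\\ I&I&0\\ W^+&W^-&I\end{pmatrix}.$$

Take one *main* bus for each row of $H$ and one for each column, all at voltage 1. Join row bus $u$ to column bus $u'$ with susceptance $H_{uu'}$ whenever this is positive. To each main bus attach a leaf at voltage 0.95. The susceptance $b$ of the leaf's line is 180 times the total susceptance of the other lines at that main bus. All angles are zero.

By (1), a leaf's line contributes

$$b\begin{pmatrix}1.05&-1\\-0.95&0.9\end{pmatrix}$$

to $J$, with the main bus listed first. A leaf with no injection therefore changes by $19/18$ times the change at its main bus. Eliminating it adds $b(1.05-19/18)=-b/180$ to the diagonal entry of the main bus, which cancels the contribution of the other lines. The Schur complement of $J$ on the main buses is thus

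$$-\begin{pmatrix}0&H\\H^T&0\end{pmatrix},$$

and $J$ is invertible.

For the $j$th unit vector $e_j\in\mathbb R^m$, we have

$$-H(-e_j,\ e_j,\ We_j)=(e_j,\ 0,\ 0).$$

Place a bank of size $\sigma$ at row bus $j$, for each $j\le m$. It leaves the row buses unchanged and changes the column buses by $\sigma(-e_j,e_j,We_j)$. The last $r$ column buses serve as monitors. At every bus, the absolute sensitivities sum to at most $19\sigma/18<\eta$. □

We next define the hard cost function. Set

$$t=2-\sqrt3,\qquad \kappa=1/\sqrt3,\qquad \beta=2\kappa-1 .$$

These constants satisfy

$$t^2-4t+1=0,\qquad \rho=2t-t^2=\frac{1-t^2}{2},\qquad \beta=\kappa t. \tag{5}$$

Let $\ell\ge12$ be an integer dividing $m$, and let $\delta=1/\ell$. Let $T$ be a set of $K=\delta m$ devices. For $A\subseteq\overline\Omega$ and $i\in T$, put

$$s=\frac1m\sum_{j=1}^ma_j,\qquad \bar s=\frac1m\sum_{j=1}^m\bar a_j,\qquad u_i=\frac1K\sum_{j\in T\setminus\{i\}}a_j,\qquad \bar u_i=\frac1K\sum_{j\in T\setminus\{i\}}\bar a_j .$$

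For an action $x$, the number $s$ is the fraction of all devices in state 1. Let $p$ be the fraction of $T$ in state 1. Define the affine function $d(x)=p-s$, and let $\hat d$ be its extension (2). Finally, define

$$\Gamma(a,u)=(1-a)_++(a+u-1)_+,\qquad \psi(z)=z^2-(|z|-\delta)_+^2,$$

and

$$\begin{aligned}\hat f_T(A)=\delta s+\kappa\,\psi(\hat d(A))+\frac1K\sum_{i\in T}\Big[&\beta\,\Gamma(a_i,\bar u_i)+2\beta\,\Gamma(\bar a_i,\bar s)\\&+(1-\beta)\,\Gamma(a_i,s)+\tfrac{1-\beta}2\,\Gamma(\bar a_i,u_i)\Big].\end{aligned} \tag{6}$$

The four weights are chosen so that, on actions, the sum depends on $T$ only through a multiple of $(p-s)^2$. The term $\kappa\psi$ is small everywhere, but cancels this dependence exactly when $|p-s|\le\delta$.

**Lemma 2.** *The function $\hat f_T$ is the extended cost of an instance of either type in Lemma 1, with $O(m)$ buses and equal switching costs. It has the following properties.*

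*(i) With $\varphi(s)=\rho-\kappa(s-t)^2$, the cost of an action is*

$$f_T(x)=\sqrt3-\varphi(s)+\delta s-\kappa\,(|p-s|-\delta)_+^2 .$$

*(ii) The number $M=\max_A\hat f_T(A)$ does not depend on $T$, and $\sqrt3\le M\le\sqrt3+3\delta$.*

*(iii) $M-\min_xf_T(x)\ge1-3\delta$.*

PROOF. The term $\delta s$ is a switching cost of $\delta/m$ per device. Each $\Gamma$ in (6) is a sum of two hinges, since no argument involves both $a_j$ and $\bar a_j$ for the same $j$.

The coefficients of $d$ are $(\ell-1)/m$ on $T$ and $-1/m$ elsewhere. Hence $\hat d$ takes values in $\frac1m\mathbb Z\cap[-1,1]$. The function $\psi$ equals $z^2$ for $|z|\le\delta$ and $2\delta|z|-\delta^2$ otherwise. It is even and convex, with $\psi(0)=0$. On this grid it therefore equals

$$\sum_{i=0}^{m-1}\mu_i\big[(z-i/m)_++(-z-i/m)_+\big],$$

where the $\mu_i\ge0$ are the successive slope increments of its linear interpolant on $[0,1]$, starting from slope zero. Thus $\hat f_T-\delta s$ is a sum of $8K+2m$ hinges, and Lemma 1 applies.

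(i) For $a\in\{0,1\}$ and $u\in[0,1]$, we have

$$\Gamma(a,u)=1-a(1-u)\in[0,1].$$

The four weights in (6) are positive and sum to $\frac32(1+\beta)=\sqrt3$. On an action, $\bar s=1-s$. Moreover, $\bar u_i=1-p$ when $x_i=1$, and $u_i=p$ when $x_i=0$. The average over $i$ in (6) is therefore $\sqrt3-G$, where

$$\begin{aligned}G&=\beta p^2+2\beta(1-p)s+(1-\beta)p(1-s)+\tfrac{1-\beta}2(1-p)^2\\&=\kappa(p-s)^2+(1-\kappa)+2\beta s-\kappa s^2\\&=\kappa(p-s)^2+\varphi(s).\end{aligned} \tag{7}$$

The last step uses $\beta=\kappa t$ and $1-\kappa+\kappa t^2=\rho$. Adding $\delta s+\kappa\psi(p-s)$ to $\sqrt3-G$ proves (i).

(ii) Different choices of $T$ differ only by a relabeling of devices, so they have the same maximum. Since $0\le\psi\le2\delta$ on $[-1,1]$, we have

$$\hat f_T\le\sqrt3+\delta+2\kappa\delta\le\sqrt3+3\delta .$$

At $A=\emptyset$, every $\Gamma$ equals one, so $\hat f_T(\emptyset)\ge\sqrt3$.

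(iii) Switch exactly the devices in $T$. Then $p=1$ and $s=\delta$, and the first line of (7) gives $G\ge1-\delta$. The cost is at most

$$\sqrt3-1+\delta+\delta^2+2\kappa\delta\le\sqrt3-1+3\delta .$$

Together with (ii), this proves (iii). □

We can now prove the lower bound.

**Theorem 1.** *Let $0<\epsilon\le1/2$, let $\ell=\lceil6/\epsilon\rceil$, and let $m$ be a multiple of $\ell$. For either network type in Lemma 1, there is a family of instances with $m$ devices, $O(m)$ buses, penalty (4), bus-dependent references, unit switching costs and a common value $M=\max\hat f$, with the following property. For every cost-evaluation algorithm that makes at most $Q$ evaluations, even one that is given $M$, there is an instance in the family on which its output $x$ satisfies*

$$\Pr\big[M-f(x)\ge(\rho+\epsilon)(M-f^*)\big]\le2(Q+1)\,e^{-2m/\ell^3}.$$

*In particular, any constant optimality bound above $\rho$ requires $2^{\Omega(m)}$ evaluations.*

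PROOF. Use the instances of Lemma 2, with $T$ uniformly random among sets of size $K$. Multiplying all costs by $m/\delta$ gives unit switching costs and changes no ratio, so we work with the unscaled functions.

Call an action *balanced* if $|p-s|\le\delta$. By Lemma 2(i), a balanced action has cost

$$f_0(x)=\sqrt3-\varphi(s)+\delta s,$$

which does not involve $T$. Since $\varphi\le\rho$, parts (ii) and (iii) show that it satisfies

$$\frac{M-f_T(x)}{M-f_T^*}\le\frac{\rho+3\delta}{1-3\delta}<\rho+\epsilon .$$

The last inequality follows from $6\delta\le\epsilon$ and $\rho+\epsilon<1$.

For a fixed action, $p$ is the mean of $K$ values sampled without replacement from a 0–1 population with mean $s$. Hoeffding's inequality for such samples [5] gives

$$\Pr[\,|p-s|>\delta\,]\le2e^{-2\delta^2K}=2e^{-2m/\ell^3}.$$

Fix the algorithm's random choices and answer its requests according to $f_0$, stopping after at most $Q$ evaluations. Its requests and its output form a list of at most $Q+1$ actions that does not depend on $T$. Except with probability $2(Q+1)e^{-2m/\ell^3}$, all of them are balanced. In that event, induction on the requests shows that the run on $f_T$ is identical. Its output is then balanced and misses the target.

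Averaging over the random choices gives the stated probability bound for random $T$, and hence for some fixed $T$. Since the ratio never exceeds one, its expectation on that instance is at most $\rho+\epsilon+2(Q+1)e^{-2m/\ell^3}$. This proves the last assertion. □

The Jacobian of type (b) is unstable, and this is unavoidable when all devices are capacitor banks. With positive susceptances and angle differences below $90^\circ$, a stable $J$ is a nonsingular M-matrix. Its inverse is then nonnegative, so the argument for the bound 1/2 in [7] applies. Type (a) shows that with tap changers the obstruction already occurs for a stable Jacobian.

### 4.3 Voltage Control Algorithm

We now show that $\rho$ can be approached on every instance. The algorithm toggles one device at a time, as in [7]. It judges a toggle by its average effect after the other devices have been randomly perturbed.

For an action $y$, let $y^j$ be $y$ with device $j$ toggled, and let $\bar y$ be $y$ with all devices toggled. Let $y_{j\to a}$ be $y$ with device $j$ set to $a$. Write $Y\sim\mathcal N_\tau(y)$ if $Y$ is obtained by toggling each device of $y$ independently with probability $\tau$. By (5),

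$$\nu(\tau)=\frac{t^2}{\rho\,\tau^3},\qquad t\le\tau\le1,$$

is a probability density.

**Algorithm A.** Selecting a switching action by cost evaluation.

> **Input:** $m$, $x^0$, accuracy $\epsilon\in(0,1)$, and a routine that evaluates $f$.
>
> **Output:** An action $x$.
>
> 1. Set $n_r=\lceil m^2/\epsilon\rceil$, $n_s=\lceil m^2/\epsilon^2\rceil$ and $y=x^0$.
> 2. Choose a number of rounds uniformly from $\{0,\dots,n_r-1\}$.
> 3. In each round:
>    - Choose a device $j$ uniformly.
>    - Draw $n_s$ independent samples of $f(Y_{j\to y_j})-f(Y_{j\to1-y_j})$. For each sample, draw $\tau\sim\nu$ and then $Y\sim\mathcal N_\tau(y)$.
>    - If the sample mean is positive, replace $y$ by $y^j$.
> 4. Return $x\sim\mathcal N_t(y)$.

The algorithm does not use $M$. For the analysis, fix any $M\ge\max\hat f$, and define $\hat g=M-\hat f$ and $g(x)=\hat g(B_x)$. Then $\hat g$ is nonnegative and submodular. Let $o$ be an optimal action, with $g^*=g(o)$ and $O=B_o$. The function

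$$\Phi(A)=\hat g(A\cup O)+\hat g(A\cap O)$$

is also submodular. The algorithm cannot evaluate $\Phi$, but the next lemma relates it to the values of actions.

**Lemma 3.** *For all actions $x,y$ and all $\tau\in[0,1]$:*

*(i) $2g(x)+\sum_{j:\,x_j\ne o_j}\big(g(x^j)-g(x)\big)\ge\Phi(B_x)$.*

*(ii) $\Phi(B_y)+g(\bar y)\ge g^*$.*

*(iii) If $Y\sim\mathcal N_\tau(y)$, then $\mathbb E\,\Phi(B_Y)\ge2\tau g^*+(1-2\tau)\Phi(B_y)$.*

PROOF. (i) Write $B=B_x$. For a device with $x_j\ne o_j$, let $e=(j,x_j)$ and $e'=(j,o_j)$. Submodularity gives

$$\hat g(B-e+e')-\hat g(B)\ge[\hat g(B+e')-\hat g(B)]+[\hat g(B-e)-\hat g(B)].$$

Sum over these devices. By submodularity, the first brackets sum to at least $\hat g(B\cup O)-\hat g(B)$, and the second brackets sum to at least $\hat g(B\cap O)-\hat g(B)$.

(ii) The basis $B_{\bar y}$ is the complement of $B_y$. Submodularity and nonnegativity give

$$\hat g(B_y\cup O)+\hat g(B_{\bar y})\ge\hat g(O\setminus B_y),\qquad \hat g(O\setminus B_y)+\hat g(O\cap B_y)\ge\hat g(O).$$

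Adding these inequalities proves (ii).

(iii) Order $\overline\Omega$ with the elements of $B_y$ first. Let $\pi_e$ be the marginal value of $e$ under $\Phi$ with respect to all its predecessors. By submodularity,

$$\Phi(A)\ge\Phi(\emptyset)+\sum_{e\in A}\pi_e\qquad\text{for every }A .$$

The $\pi_e$ sum to $\Phi(B_y)-\Phi(\emptyset)$ over $B_y$, and to $\Phi(\overline\Omega)-\Phi(B_y)$ over its complement. Elements of these two sets belong to $B_Y$ with probabilities $1-\tau$ and $\tau$, respectively. Hence

$$\mathbb E\,\Phi(B_Y)\ge\tau\big(\Phi(\emptyset)+\Phi(\overline\Omega)\big)+(1-2\tau)\Phi(B_y).$$

Both $\Phi(\emptyset)$ and $\Phi(\overline\Omega)$ are at least $g^*$, which proves (iii). □

For $Y\sim\mathcal N_\tau(y)$, define

$$\gamma_y(\tau)=\mathbb E\,g(Y),\qquad \Delta_j(y,\tau)=\mathbb E\big[g(Y_{j\to1-y_j})-g(Y_{j\to y_j})\big].$$

The quantity estimated in a round of Algorithm A is

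$$D_j(y)=\int_t^1\Delta_j(y,\tau)\,\nu(\tau)\,d\tau .$$

The expectation of $g$ is affine in the toggling probability of device $j$, with slope $\Delta_j$. Therefore

$$\gamma_y'(\tau)=\sum_j\Delta_j(y,\tau),\qquad \gamma_{y^j}(\tau)-\gamma_y(\tau)=(1-2\tau)\Delta_j(y,\tau). \tag{8}$$

The next lemma shows that the final step of the algorithm returns a good action whenever no $D_j$ is appreciably positive.

**Lemma 4.** *For every action $y$,*

$$\gamma_y(t)\ge\rho\Big(g^*-\sum_{j=1}^m\big(D_j(y)\big)_+\Big).$$

PROOF. Let $I=\{j:y_j\ne o_j\}$. Apply Lemma 3(i) to $Y\sim\mathcal N_\tau(y)$ and take expectations. Device $j$ contributes to the sum only when $Y_j\ne o_j$, an event independent of the other devices. Its expected contribution is $(1-\tau)\Delta_j$ if $j\in I$, and $-\tau\Delta_j$ otherwise. By (8) and Lemma 3(iii),

$$2\gamma_y(\tau)-\tau\gamma_y'(\tau)+\sum_{j\in I}\Delta_j(y,\tau)\ge2\tau g^*+(1-2\tau)\Phi(B_y). \tag{9}$$

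Multiply by $t^2\tau^{-3}$ and integrate over $[t,1]$. Since $(2\gamma_y-\tau\gamma_y')\tau^{-3}$ is the derivative of $-\gamma_y\tau^{-2}$, and $\gamma_y(1)=g(\bar y)$, we obtain

$$\gamma_y(t)-t^2g(\bar y)+\rho\sum_{j\in I}D_j(y)\ge2t(1-t)g^*+\Big(\frac12-2t+\frac32t^2\Big)\Phi(B_y).$$

By (5), the last coefficient equals $t^2$. Lemma 3(ii) now gives

$$\gamma_y(t)+\rho\sum_{j\in I}D_j(y)\ge\big(2t(1-t)+t^2\big)g^*=\rho g^*,$$

which implies the claim. □

It remains to show that the toggles make progress.

**Theorem 2.** *For every convex penalty, invertible Jacobian and $\epsilon\in(0,1)$, Algorithm A has optimality bound $\rho-\epsilon$ and uses $O(m^4/\epsilon^3)$ cost evaluations.*

PROOF. The algorithm makes at most $2n_rn_s$ evaluations. Let $R=\max_xg(x)-\min_xg(x)$, so that $R\le g^*$. Define the potential

$$\Psi(y)=\int_t^1\frac{\gamma_y(\tau)-\gamma_y(1/2)}{1-2\tau}\,\nu(\tau)\,d\tau .$$

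By (8), $|\gamma_y'|\le mR$. The quotient is therefore bounded in absolute value by $mR/2$, and so is $\Psi$. Since $\gamma_y(1/2)$ does not depend on $y$, the second identity in (8) gives

$$\Psi(y^j)-\Psi(y)=D_j(y).$$

Consider a round with current action $y$ and chosen device $j$, and let $\tilde D$ be the sample mean. The samples lie in $[-R,R]$ and have mean $D_j(y)$. Hence

$$\mathbb E|\tilde D-D_j(y)|\le R/\sqrt{n_s}.$$

The potential changes by $D_j(y)$ if $\tilde D>0$, and by zero otherwise. In either case the change is at least $(D_j(y))_+-|\tilde D-D_j(y)|$.

Imagine running all $n_r$ rounds, and let $y^{(i)}$ be the action after $i$ rounds. The total change in $\Psi$ is at most $mR$, so

$$mR\ge\sum_{i=0}^{n_r-1}\Big(\frac1m\,\mathbb E\sum_j\big(D_j(y^{(i)})\big)_+-\frac R{\sqrt{n_s}}\Big).$$

The algorithm stops at a uniformly random index $i$. Its final $y$ therefore satisfies

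$$\mathbb E\sum_j\big(D_j(y)\big)_+\le\frac{m^2R}{n_r}+\frac{mR}{\sqrt{n_s}}\le2\epsilon g^* .$$

Lemma 4 and $2\rho<1$ give $\mathbb E\,g(x)\ge(\rho-\epsilon)g^*$. □

### 4.4 Voltage Control with Known Sensitivities

A controller that knows the network data, including the sensitivities, can compute $\hat f$ on sets that give a device both states or neither. These values describe no action, but they remove the obstruction of Theorem 1. The following is a direct adaptation of the double greedy algorithm of [2] and its analysis.

**Proposition 1.** *For every convex penalty and invertible Jacobian, a randomized algorithm attains optimality bound 1/2 with $O(m)$ evaluations of $\hat f$ on subsets of $\overline\Omega$.*

PROOF. Start with $X=\emptyset$ and $Z=\overline\Omega$. For $j=1,\dots,m$, compute

$$\alpha_a=[\hat g(X+(j,a))-\hat g(X)]+[\hat g(Z-(j,1-a))-\hat g(Z)],\qquad a\in\{0,1\}.$$

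These differences do not involve $M$, and submodularity gives $\alpha_0+\alpha_1\ge0$. Choose $a$ with probability proportional to $(\alpha_a)_+$, or arbitrarily if both are zero. Add $(j,a)$ to $X$ and remove $(j,1-a)$ from $Z$. At the end, $X=Z=B_x$ for the returned action $x$.

Let $C$ be the basis that agrees with the choices made so far, and with $o$ on the remaining devices. Then $X\subseteq C\subseteq Z$. Step $j$ changes $C$ only if $a\ne o_j$. In that case it replaces $e=(j,o_j)$ by $e'=(j,a)$. Since $X\subseteq C-e\subseteq Z-e'$, submodularity bounds the loss by

$$\hat g(C)-\hat g(C-e+e')\le[\hat g(X+e)-\hat g(X)]+[\hat g(Z-e')-\hat g(Z)]=\alpha_{o_j}.$$

If $\alpha_0,\alpha_1>0$, the expected loss is at most

$$\frac{\alpha_0\alpha_1}{\alpha_0+\alpha_1}\le\frac12\cdot\frac{\alpha_0^2+\alpha_1^2}{\alpha_0+\alpha_1},$$

which is half the expected increase in $\hat g(X)+\hat g(Z)$. Otherwise the chosen state satisfies $\alpha_a\ge0\ge\alpha_{1-a}$, and the same comparison holds. Summing over the steps gives

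$$g^*-\mathbb E\,g(x)\le\tfrac12\big(2\,\mathbb E\,g(x)-\hat g(\emptyset)-\hat g(\overline\Omega)\big)\le\mathbb E\,g(x).\qquad\square$$

### 4.5 Complexity Analysis and Comparison

The table compares the bounds for sensitivities of arbitrary sign.

| Result | Values used | Bound | Number of evaluations |
|---|---|---|---|
| Local search [7], under its Assumption 1 | Costs of actions | $1/(3+\epsilon)$ | Depends on $\log(f_{\max}/f_{\min})$ |
| Theorem 2 | Costs of actions | $\rho-\epsilon$ | $O(m^4/\epsilon^3)$ suffice |
| Theorem 1 | Costs of actions | $\rho+\epsilon$ | $2^{\Omega(m)}$ needed for fixed $\epsilon$ |
| Proposition 1 | $\hat f$ on arbitrary sets | $1/2$ | $O(m)$ suffice |

Theorem 2 and Proposition 1 use only that $\hat g$ is nonnegative and submodular. The results therefore also settle the underlying matroid problem.

**Corollary 1.** *Consider maximizing a nonnegative submodular function over the sets that contain exactly one element from each of $m$ disjoint pairs. The supremum of the expected ratios attainable with polynomially many value queries is $2\sqrt3-3$ if only such sets may be queried. It is $1/2$ if arbitrary sets may be queried.*

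PROOF. The first statement follows from Theorems 1 and 2. Proposition 1 attains 1/2 with arbitrary queries. Functions that ignore one element of each pair encode unconstrained nonnegative submodular maximization, for which any constant ratio above 1/2 requires exponentially many queries [3]. □

## 5. NUMERICAL ILLUSTRATION

This section evaluates the formula in Lemma 2 and involves no simulation. The table lists savings on the hard instance, in the limit $m\to\infty$ followed by $\delta\to0$.

| Action | Saving $M-f$ |
|---|---|
| Switch nothing | 0.423 |
| Switch each device with probability $t\approx0.268$ | 0.464 |
| Switch each device with probability 1/2 | 0.433 |
| Switch everything | 0.155 |
| Switch exactly the hidden set $T$ | 1.000 |

The best action moves only a small fraction of the devices, yet every balanced action appears to be priced solely by how many devices it moves.

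The same limit explains why the two bounds meet. At $y=0$ we have $\gamma_y=\varphi$, $g^*=1$, $g(\bar y)=\beta$ and $\Phi(B_y)=1-\beta$. Lemma 3(ii) holds with equality, and both sides of (9) equal $1-\beta+2\beta\tau$ for every $\tau$.

Theorem 1 is an asymptotic, worst-case statement. Its networks are dense, and its estimates separate $\rho$ from 1/2 only when there are millions of devices.

## 6. CONCLUSIONS AND FUTURE WORK

We determined the best optimality bound, in the sense of (3), for linearized voltage control with polynomially many cost evaluations. The bound 1/3 of [7] can be raised arbitrarily close to $2\sqrt3-3$ without its additional assumption. For general convex penalties, it cannot be raised further. The guarantee of 1/2 for banks under heavy loading therefore does not extend to sensitivities of mixed sign in this model. It does extend when the controller can evaluate the extended cost.

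Our lower bound uses a piecewise-linear penalty, and we do not determine the best bound for the quartic penalty in the simulations of [7]. Other questions left open here are whether the lower bound holds on sparse networks, and whether the same guarantee can be reached deterministically or with nearly linearly many evaluations.
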